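# ONLINE LEARNING WITH CURVED LOSSES AND HIDDEN WEIGHTS: THE PRICE OF AN ARBITRARY EVALUATION PROTOCOL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online learning in which the rounds are weighted after the run. The learner knows the horizon $N$ and a family $\mathcal W$ of $[0,1]$-valued weightings, and a single run must have small regret under each of them. We attach a number $\mathsf C(\mathcal W)$ to the family. If $\mathcal W$ contains the uniform weighting, then for normalized exp-concave losses with bounded gradients, on a worst-case domain of dimension at most $N$, the minimax regret is the ordinary minimax regret plus $\mathsf C(\mathcal W)$, up to absolute constants. The upper bound uses one gradient per round and has a dimension-free form for strongly convex losses. It extends to square-loss regression with any class of $[0,1]$-valued hypotheses and labels in $[-1,2]$, losing at most a factor $\log\log N$.

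We then evaluate $\mathsf C(\mathcal W)$. For groups in a context space, it equals a new combinatorial parameter, the first-hit dimension, up to absolute constants. For real weights, the shattering of their square roots determines it up to logarithmic factors. As an application, let an unknown geometric discount be multiplied by an unknown $\alpha$-Hölder factor in $[1/2,1]$. The minimax regret for strongly convex losses then has order $\log N$ for $\alpha>1/2$, $\log^2N$ for $\alpha=1/2$, and $N^{1-2\alpha}$ for $\alpha<1/2$. Our algorithms are not computationally efficient.

## 1 INTRODUCTION

A predictor is run once and may be scored many times. One evaluator discounts the past, another looks only at a subpopulation, and a third weights the rounds by a price index that is published later. Each computes a weighted regret $\sum_t w_t\big(f_t(x_t)-f_t(u)\big)$. We call the family $\mathcal W$ of admissible weightings an *evaluation protocol*, and we ask how the minimax regret depends on it.

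Anonymous (2026) answers this question for two protocols and strongly convex losses. An unknown geometric discount costs $\Theta(\log\log N)$ at a fixed endpoint and $\Theta(\log N)$ when the endpoint is also unknown. The two lower bounds use separate constructions, which leaves open what property of a protocol sets its price. Other guarantees for curved losses cover intervals (Hazan & Seshadhri, 2009) or monotone discounts (S. Yang et al., 2026), or pay for the number of weightings (Freund et al., 1997).

A general answer faces three obstacles. First, counting can be polynomially wasteful. Some protocols need exponentially large nets and still allow logarithmic regret. Second, the price is asymmetric. Protecting all singletons of a context space costs order $\log N$, while protecting their complements costs a constant, so neither Littlestone dimension nor Rademacher complexity can be the answer. Third, the evaluator selects the weighting and the comparator together, and the two choices might amplify each other.

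We measure a protocol by a game that has no losses and no comparators. A gambler bets on fair signs and pays a quadratic fee, and the rounds are afterwards weighted in the gambler's favor. The value of this game is the *capacity* $\mathsf C(\mathcal W)$. Our upper bounds rest on one device. We describe the evaluator's choice through a stream of messages, and bound the bias that they induce in the signs by their information cost. Separate streams describe the weighting and the comparator, so their costs add.

Table 1: Dependence of the regret on the evaluation protocol.

| | Protocol | Losses | Dependence |
|---|---|---|---|
| Blum & Mansour (2007) | finite family | bounded | $\log\lvert\mathcal W\rvert$ under a square root |
| Hazan & Seshadhri (2009) | intervals | exp-concave | $O(\log N)$ |
| S. Yang et al. (2026) | monotone discounts | convex or curved | inherited from intervals |
| Anonymous (2026) | geometric discounts | strongly convex | $\Theta(\log\log N)$ or $\Theta(\log N)$ |
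| **This paper** | **any family containing $\mathbf 1$** | **exp-concave** | $\boldsymbol{\Theta(\textbf{ordinary regret}+\mathsf C(\mathcal W))}$ |

We prove the following. The regret lower bounds assume that $\mathcal W$ contains the uniform weighting $\mathbf 1$.

- **The price is additive.** For normalized exp-concave losses in dimension $d\le N$, the worst-case minimax regret is $\Theta(d\log(eN/d)+\mathsf C(\mathcal W))$. For normalized strongly convex losses it is $O(\log N+\mathsf C(\mathcal W))$ in every dimension. For bounded square-loss regression with an arbitrary class, the additive upper bound holds up to a factor $\log\log N$.
- **For groups, the price is combinatorial.** For every family of subsets of a context space, the capacity equals the first-hit dimension up to absolute constants. This gives the order of the minimax multi-group regret for exp-concave and strongly convex losses, with no logarithmic gap.
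- **For real weights, the threshold is quadratic.** Up to logarithmic factors, the capacity is $\sup_\delta\delta^2\,\mathrm{fat}(\delta)$, where $\mathrm{fat}$ is the sequential fat-shattering dimension of $\sqrt w$. Discounts modulated by an $\alpha$-Hölder factor in $[1/2,1]$ allow regret $O(\log N)$ exactly when $\alpha>1/2$. Reducing them to intervals gives a polynomial bound for every $\alpha<1$.

## 2 Related Work

### 2.1 Curvature and Unknown Discounts

Curvature gives logarithmic regret for the uniform weighting (Hazan et al., 2007) and on every interval (Hazan & Seshadhri, 2009). W. Yang et al. (2026) adapt to an unknown discount for convex losses. S. Yang et al. (2026) handle all monotone discounts by writing them as mixtures of intervals. For a general weighting, such a decomposition multiplies the interval regret by the total variation of the weights.

The closest work is Anonymous (2026), from which we take the view that the protocol sets the price. That paper preserves the leading constant of a known-discount benchmark. Our bounds have unspecified constants and include the ordinary regret, so they do not imply that refinement.

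### 2.2 Time Selection and Multi-Group Learning

Specialists (Freund et al., 1997) and time-selection functions (Blum & Mansour, 2007) give guarantees for finite protocols. Blum & Lykouris (2020) apply them to overlapping groups, and Acharya et al. (2024) and Deng et al. (2024) study oracle efficiency. Fast rates have been studied for families of importance weights (Agarwal & Zhang, 2022), under group realizability (Bergam et al., 2026), and under a general condition for multi-group learning (Sun et al., 2026). Our aim is an adversarial bound that is tight for each individual protocol.

### 2.3 Sequential Complexities

We use minimax duality (Abernethy et al., 2009), value functions as potentials (Rakhlin et al., 2012), and sequential symmetrization and covering (Rakhlin et al., 2015). The capacity is an offset complexity in the style of Rakhlin & Sridharan (2014) and Foster et al. (2015). Those methods lead to a joint complexity of weightings and comparators. Our contribution is to separate the two and to evaluate the part due to the weightings.

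Bounding selection bias by information follows Russo & Zou (2016), and chaining such bounds follows Asadi et al. (2018). The random corrections in Appendix D adapt the fractional covers of Alon et al. (2021) and Block et al. (2021). The first-hit dimension combines the trees of Littlestone (1988) with sequences of eluder type (Li et al., 2022). Zhang & Chaudhuri (2016) use different asymmetric trees for learning with abstentions.

## 3 Weighted Regret under a Hidden Weighting

### 3.1 Notation

The horizon is $N\ge16$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The probability spaces in our upper bounds are finite, and an *extension* adds further finite-valued random variables. Given a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$, a process is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. *Fair signs* are $\mathcal F_t$-measurable variables $\varepsilon_t\in\{\pm1\}$ with $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$.

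### 3.2 Task Definition and Evaluation Protocols

Round $t$ begins with the adversary showing a *tag* $z_t$ from a nonempty set $\mathcal Z_t$. A *protocol* is a nonempty set $\mathcal W$ of functions from tags to $[0,1]$. In a *time protocol*, $\mathcal Z_t=\{t\}$ and weightings are sequences. In a *group protocol*, all $\mathcal Z_t$ are equal and the weights lie in $\{0,1\}$.

In *convex optimization*, the learner plays $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $D>0$ and receives one subgradient $g_t(x_t)$ of the loss $f_t$. After the run, an evaluator picks $w\in\mathcal W$ and $u\in\mathcal X$ and computes
$$R^w(u)=\sum_{t=1}^N w(z_t)\big(f_t(x_t)-f_t(u)\big).$$

In *regression*, the learner also sees a feature $v_t$, which the adversary chooses freely. It predicts $x_t\in[-1,2]$, observes $y_t\in[-1,2]$, and pays $(x_t-y_t)^2$. The comparators form a class $\mathcal H$ of $[0,1]$-valued functions of the feature.

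The minimax regret is $\inf_A\sup\mathbb E_AR^w(u)$. The infimum is over randomized learners, and the supremum is over fixed input sequences, weightings and comparators. Our upper bounds are attained by deterministic learners, so they also hold against adaptive adversaries. Our lower bounds hold even if whole loss functions are revealed after each round.

An *experiment* is a filtered finite probability space with fair signs $\varepsilon_t$, predictable tags $z_t\in\mathcal Z_t$, and a random $W\in\mathcal W$. The weighting $W$ may depend on the entire outcome. We write $W_t=W(z_t)$. The *capacity* is
$$\mathsf C=\mathsf C(\mathcal W)=\sup\ \mathbb E\sum_{t=1}^N W_t\Big(\varepsilon_th_t-\frac{h_t^2}{2}\Big),\tag{1}$$
where the supremum is over experiments and predictable real *stakes* $h_t$. Clipping a stake to $[-1,1]$ cannot lower the payoff, and its sign can be moved into $\varepsilon_t$. Stakes in $[0,1]$ therefore suffice.

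### 3.3 Assumptions

For convex optimization we use one of two curvature assumptions. Their inequalities hold for all $t$ and all $x,u,u'\in\mathcal X$.

**Assumption 1 (Exp-concave losses).** *For some $\beta>0$, we have $|\langle g_t(x),u-u'\rangle|\le1/(2\beta)$ and*
$$f_t(u)\ge f_t(x)+\langle g_t(x),u-x\rangle+\tfrac\beta2\langle g_t(x),u-x\rangle^2.$$

**Assumption 2 (Strongly convex losses).** *For some $\sigma>0$, a number $\mu_t\in[0,4\sigma/D^2]$ is shown with the tag, $\|g_t(x)\|^2\le\sigma\mu_t$, and*
$$f_t(u)\ge f_t(x)+\langle g_t(x),u-x\rangle+\tfrac{\mu_t}2\|u-x\|^2.$$

**Assumption 3 (Information; used throughout).** *The learner knows $N$, the tag sets, $\mathcal W$, the comparator set, and $\beta$ or $\sigma$. It never learns which weighting is used.*

An $a$-exp-concave loss with gradients bounded by $G$ satisfies Assumption 1 with $\beta=\frac12\min\{a,1/(4GD)\}$ (Hazan et al., 2007, Lemma 3). *Constant curvature* is the case $\mu_t=\mu$, $\sigma=G^2/\mu$ of Assumption 2. This is the loss class of Anonymous (2026), and the condition on $\mu_t$ is automatic there because $\mu D\le2G$.

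We write $V_\beta(\mathcal W)$ and $V_\sigma(\mathcal W)$ for the minimax regrets under Assumptions 1 and 2. We write $V_{G,\mu}(\mathcal W)$ for constant curvature and $V_{\mathcal H}(\mathcal W)$ for regression.

## 4 Algorithm: A Backward Potential with One Gradient

All our tasks are instances of one game. The learner sees side information $s$, which contains the tag $z$, and picks $x$ in a compact convex set. The adversary picks an outcome $o$. The one-round regret $r(s,x,o;u)$ is bounded, and is convex and uniformly Lipschitz in $x$.

In regression, the outcome is the label. In convex optimization, it is a pair $o=(g,y)$, where $y\in\mathcal X$ and $g$ obeys the gradient bound of the relevant assumption. We then set $r=\ell_o(x)-\ell_o(u)$, with
$$\ell_o(x)=\langle g,x-y\rangle+\tfrac\beta2\langle g,x-y\rangle^2\qquad\text{or}\qquad\ell_o(x)=\langle g,x-y\rangle+\tfrac{\mu_t}2\|x-y\|^2.\tag{2}$$
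For $o_t=(g_t(x_t),x_t)$, the assumptions give $f_t(x_t)-f_t(u)\le r(s_t,x_t,o_t;u)$.

The state is a bounded function $S$ of the pair $(w,u)$. Let $\Gamma(s,x,o)$ be the function $(w,u)\mapsto w(z)\,r(s,x,o;u)$. Define
$$\Phi_N(S)=\sup_{w,u}S(w,u),\qquad\Phi_{t-1}(S)=\sup_s\min_x\sup_o\Phi_t\big(S+\Gamma(s,x,o)\big),$$
where $s$ ranges over the side information allowed in round $t$.

**Algorithm 1.** Start from $S_0=0$. In round $t$:

1. Observe $s_t$ and play a minimizer $x_t$ of $\sup_o\Phi_t\big(S_{t-1}+\Gamma(s_t,x,o)\big)$.
2. Form $o_t$ from the observed subgradient or label.
3. Set $S_t=S_{t-1}+\Gamma(s_t,x_t,o_t)$.

This is the standard minimax strategy, and we make no claim about its running time. Its regret is at most $\Phi_0(0)$, and the work lies in bounding that number.

## 5 Main Results

We first show that the capacity is the price of a protocol, and then we evaluate it. All proofs are in the appendices.

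### 5.1 One Gradient, an Additive Price

**Theorem 1.** *For every protocol $\mathcal W$, Algorithm 1 attains*
$$V_\beta(\mathcal W)\lesssim\frac1\beta\Big(d\log\frac{eN}d+\mathsf C(\mathcal W)\Big)\qquad\text{for }d\le N,\tag{3}$$
$$V_\sigma(\mathcal W)\lesssim\sigma\big(\log N+\mathsf C(\mathcal W)\big)\qquad\text{for every }d.\tag{4}$$
*If $\mathbf 1\in\mathcal W$, the reverse of (3) holds on $\mathcal X=[-1,1]^d$, and the reverse of (4) holds on $\mathcal X=[-1,1]$.*

The price of the protocol does not grow with the dimension. The condition $\mathbf 1\in\mathcal W$ says that ordinary regret is among the evaluations. Without it, disjoint groups could be served by separate learners.

The upper bound (4) covers constant curvature, but its converse uses varying $\mu_t$. For constant curvature we prove matching lower bounds in Theorem 3 and Corollary 2, and not for every protocol.

The capacity also replaces the usual term $\log|\mathcal W|$ when there is no curvature.

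**Corollary 1.** *For every protocol, and $n$ experts with losses in $[0,1]$, some learner that mixes the experts satisfies, for all $w\in\mathcal W$ and all experts $i$,*
$$R^w(i)\lesssim\sqrt{\big(\mathsf C(\mathcal W)+\log n+\log\log N\big)\textstyle\sum_tw(z_t)}.$$

### 5.2 Arbitrary Hypothesis Classes

The next result needs no dimension or entropy assumption. It uses only the ordinary minimax regret of the class.

**Theorem 2.** *Consider regression with any class $\mathcal H$ and any protocol $\mathcal W$, and put $B=1+V_{\mathcal H}(\{\mathbf 1\})$. Then*
$$V_{\mathcal H}(\mathcal W)\ \lesssim\ \mathsf C+B\log\Big(e+\frac{\mathsf C\log N}{B}\Big)\ \lesssim\ \mathsf C+B\log\log N.\tag{5}$$
*For finite $\mathcal H$, also $V_{\mathcal H}(\mathcal W)\lesssim\mathsf C+\log|\mathcal H|$. Conversely, suppose that $\mathbf 1\in\mathcal W$ and that $\mathcal H$ contains two functions whose difference takes every value in $[0,1]$. Then $V_{\mathcal H}(\mathcal W)\gtrsim\mathsf C+B$.*

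Under the conditions of the converse, the bounds match whenever $B\ge\mathsf C\log N$ or $\mathsf C\ge B\log\log N$. We do not know whether the factor $\log\log N$ is needed in between.

### 5.3 Groups: the Price Is Set by First Hits

Let the weights lie in $\{0,1\}$. A *query of order $j\ge1$* consists of $m=2^j-1$ rounds $t_1<\dots<t_m\le N$ and a tag from each $\mathcal Z_{t_i}$. It splits a set $\mathcal V\subseteq\mathcal W$ into $2^j$ cells. The cell $\mathcal V^{(i)}$ holds the weightings that first equal one at the $i$-th tag. The cell $\mathcal V^{(0)}$ holds those that vanish at all $m$ tags.

Set $\mathsf L_t(\emptyset)=-\infty$. For nonempty $\mathcal V$ and $t\le N+1$, let $\mathsf L_t(\mathcal V)$ be the maximum of $0$ and of
$$j+\min\big\{\mathsf L_{t_1+1}(\mathcal V^{(1)}),\ \dots,\ \mathsf L_{t_m+1}(\mathcal V^{(m)}),\ \mathsf L_{t_m+1}(\mathcal V^{(0)})\big\}\tag{6}$$
over queries with $t_1\ge t$. This is an integer at most $N$. It is nondecreasing in $\mathcal V$ and nonincreasing in $t$. The *first-hit dimension* is $\mathsf L(\mathcal W)=\mathsf L_1(\mathcal W)$. Allowing only queries of order one would give Littlestone's trees.

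**Theorem 3.** *Every group protocol satisfies $\mathsf L(\mathcal W)/12\le\mathsf C(\mathcal W)\lesssim\mathsf L(\mathcal W)$. If it contains $\mathbf 1$, then also*
$$V_{G,\mu}(\mathcal W)\asymp\frac{G^2}\mu\big(\log N+\mathsf L(\mathcal W)\big).\tag{7}$$
*The upper bound in (7) holds on every domain, and the lower bound holds on an interval of length $G/\mu$.*

For example, take the singletons of an infinite tag set. One query shows that $\mathsf L\ge\lfloor\log_2(N+1)\rfloor$. For their complements, every query of order at least two has an empty cell, and a query of order one has a cell with a single member. Hence $\mathsf L=1$. Both families have Littlestone dimension one.

### 5.4 Real Weights and Rough Discounts

Consider a complete binary tree whose internal nodes carry a round $t$, a tag $z\in\mathcal Z_t$ and a threshold $\vartheta$, with rounds increasing along every branch. The tree is *$\delta$-shattered* if every branch has some $w\in\mathcal W$ with $\sqrt{w(z)}\ge\vartheta+\delta$ at its right turns and $\sqrt{w(z)}\le\vartheta$ at its left turns. Let $\mathrm{fat}(\delta)$ be the largest depth of such a tree, and put
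$$\mathsf F=\sup_{0<\delta\le1}\delta^2\,\mathrm{fat}(\delta).$$
For a time protocol, let $\mathcal N(\delta)$ be the covering number of $\{\sqrt w:w\in\mathcal W\}$ in the maximum norm.

**Theorem 4.** *Every protocol satisfies $\mathsf F/4\le\mathsf C\lesssim1+\mathsf F\log^3N$. Every time protocol satisfies, for each integer $K\ge1$,*
$$\mathsf C\lesssim\Big(2^{-K}\sqrt N+\sum_{k=1}^K2^{-k}\sqrt{\log\mathcal N(2^{-k})}\Big)^2.\tag{8}$$

Thus a protocol with $\mathrm{fat}(\delta)\lesssim\delta^{-2}$ has a polylogarithmic price. This contrasts with hypothesis classes, for which polynomial growth of the fat-shattering dimension leads to polynomial regret rates (Rakhlin & Sridharan, 2014).

We now return to discounts. Let $\mathcal W_{\rm P}$ consist of the sequences $\lambda^{T-t}\mathbb 1\{t\le T\}$ with $\lambda\in(0,1]$ and $T\le N$. Let $\mathcal W_{\rm E}$ consist of those with $T=N$. For $\alpha\in(0,1]$, let $\mathcal W_\alpha$ consist of the products $(w_tm_t)_t$ with $w\in\mathcal W_{\rm P}$ and
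$$m\in[\tfrac12,1]^N,\qquad|m_t-m_s|\le(|t-s|/N)^\alpha\quad\text{for all }s,t.$$

**Corollary 2.** *For all sufficiently large $N$, we have $\mathsf C(\mathcal W_{\rm E})\asymp\log\log N$ and $\mathsf C(\mathcal W_{\rm P})\asymp\log N$. With constants depending only on $\alpha$,*
$$V_{G,\mu}(\mathcal W_\alpha)\asymp\frac{G^2}\mu\cdot\begin{cases}\log N,&\alpha>1/2,\\ \log^2N,&\alpha=1/2,\\ N^{1-2\alpha},&\alpha<1/2.\end{cases}\tag{9}$$
*The upper bound in (9) holds on every domain, and the lower bound holds on an interval of length $G/\mu$.*

The two orders found by Anonymous (2026) are therefore the capacities of the two protocols. For $\mathcal W_\alpha$, decomposing into intervals gives $O(N^{1-\alpha}\log N)$, because the total variation can have order $N^{1-\alpha}$. Equation (9) improves on this by a polynomial factor for every $\alpha<1$.

## 6 Conclusion

Under the curvature assumptions studied here, hiding the evaluation weights adds a term to the ordinary regret that depends only on the protocol. For groups, this term is the first-hit dimension. For real weights, it is governed by the square roots of the weights, and modulated discounts have a transition at Hölder exponent $1/2$.

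Three questions remain open: whether (5) holds without its logarithmic factor, what the constant-curvature price is for general real weights, and which protocols admit efficient algorithms.

## A Auxiliary Lemmas

**Lemma 1 (Duality).** *Algorithm 1 guarantees $\sup_{w,u}S_N(w,u)\le\Phi_0(0)$. For any rule $x(s,p)$ that maps side information and a finitely supported law of the outcome to a decision,*
$$\Phi_0(0)\le\sup\ \mathbb E\sum_tW_t\,r\big(s_t,x(s_t,p_t),o_t;U\big).$$
*The supremum is over filtered finite spaces with predictable $s_t$, adapted $o_t$ of conditional law $p_t$, and arbitrary random $W$ and $U$.*

*Proof.* By construction $\Phi_t(S_t)\le\Phi_{t-1}(S_{t-1})$, which gives the first claim.

Each $\Phi_t$ is nondecreasing and $1$-Lipschitz in the maximum norm. It is also convex, by backward induction. Indeed, $r$ is convex in $x$ and the weights are nonnegative, so $\Phi_t(S+\Gamma(s,x,o))$ is jointly convex in $(S,x)$. Suprema and partial minimization preserve convexity.

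The minimax theorem of Fan (1953) applies to a function that is continuous and convex on a compact convex set, and affine in a second argument ranging over a convex set. With $p$ ranging over finitely supported laws, it gives
$$\Phi_{t-1}(S)=\sup_{s,p}\min_x\mathbb E_{o\sim p}\Phi_t\big(S+\Gamma(s,x,o)\big).$$
Substitute $x(s,p)$ for the minimizer and unroll. Choose a nearly optimal $(s,p)$ at each of the finitely many histories, and a nearly optimal $(W,U)$ at the end. □

**Lemma 2 (Symmetrization).** *Every filtered finite space has an extension with a filtration $\mathcal F'_t\supseteq\mathcal F_t$ and fair signs $\varepsilon_t$ such that each $\mathcal F_t$-measurable vector $X$ has a copy $X'$ with two properties:*

- *Given the original outcome, $X'$ has the law of $X$ given $\mathcal F_{t-1}$.*
- *We have $X-X'=\varepsilon_tH$, where $H$ is $\mathcal F'_{t-1}$-measurable.*

*Proof.* Let $A_t$ be the atom of $\mathcal F_t$ that contains the outcome. Given the outcome, draw the atoms $A_t'$ independently, each from the law of $A_t$ given $A_{t-1}$. Also draw independent uniform signs $\varepsilon_t$. Let $(A_t^+,A_t^-)$ be $(A_t,A_t')$ if $\varepsilon_t=1$, and $(A_t',A_t)$ otherwise.

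Let $\mathcal F'_{t-1}$ be generated by $A_0$, these pairs up to round $t$, and the signs before round $t$. Given $A_0$ and all $(A_s,A_s',\varepsilon_s)$ with $s<t$, the atoms $A_t$ and $A_t'$ are independent and identically distributed. The pair $(A_t^+,A_t^-)$ therefore carries no information about $\varepsilon_t$, so the signs are fair. Set $X'=X(A_t')$ and $H=X(A_t^+)-X(A_t^-)$. □

We write $\mathbb E'$ for expectation over the copies given the original outcome.

A *code* on an experiment draws messages $Y_1,\dots,Y_N$ in order. The law $P_t$ of $Y_t$ has finite support, and may depend on the earlier messages and on the entire outcome $\omega$. The code also specifies a *reference law* $Q_t$, which depends only on the earlier messages and on the atom of $\mathcal F_{t-1}$. Its *cost* is
$$I=\mathbb E\sum_t\log\frac{P_t(Y_t)}{Q_t(Y_t)}.$$
Several codes are run together by drawing their $t$-th messages independently, given $\omega$ and the earlier messages. Their costs then add.

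The decoder's filtration is $\mathcal G_{t-1}=\mathcal F_{t-1}\vee\sigma(Y_1,\dots,Y_t)$, with $\mathcal G_N$ containing everything. A process is *decodable* if it is predictable for this filtration. The *drift* is $\theta_t=\mathbb E[\varepsilon_t\mid\mathcal G_{t-1}]$.

**Lemma 3 (The cost of hindsight).** *Consider a code of cost $I$ and a decodable process $h$. Put $M=\mathbb E\sum_tW_th_t^2$. For every $\kappa>0$,*
$$\mathbb E\sum_t\theta_t^2\le2I,\qquad\mathbb E\sum_t\varepsilon_th_t\le\Big(2I\,\mathbb E\sum_th_t^2\Big)^{1/2},\tag{10}$$
$$\mathbb E\sum_tW_t(\varepsilon_t-\theta_t)h_t\le\sqrt{8\mathsf CM},\tag{11}$$
$$\mathbb E\sum_tW_t(\varepsilon_th_t-\kappa h_t^2)\le3(\mathsf C+I)/\kappa.\tag{12}$$

*Proof.* Let $\mathbb Q$ keep the law of $\omega$ and draw the messages from their reference laws. Under $\mathbb Q$, the sign $\varepsilon_t$ is fair given $\mathcal G_{t-1}$. Set $\theta_t=0$ on atoms that are null under the true law $\mathbb P$, and put $Z=\sum_t(\theta_t\varepsilon_t-\theta_t^2/2)$. Since $\cosh a\le e^{a^2/2}$, we have $\mathbb E_{\mathbb Q}e^Z\le1$. Jensen's inequality gives
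$$\tfrac12\mathbb E\sum_t\theta_t^2-I=\mathbb E\Big[Z-\log\frac{d\mathbb P}{d\mathbb Q}\Big]\le0.$$
The rest of (10) follows from $\mathbb E\varepsilon_th_t=\mathbb E\theta_th_t$ and Cauchy–Schwarz.

For (11), apply Lemma 2 to the decoder's filtration and to $X=\varepsilon_th_t$. Then $\mathbb E'X'=\theta_th_t$ and $|H|\le2|h_t|$. Using the stakes $\eta H$ in (1) shows that the left side of (11) is at most $\mathsf C/\eta+2\eta M$. Optimize over $\eta>0$.

Finally, $\mathbb E\sum_tW_t\theta_th_t\le\sqrt{2IM}$, because $W_t^2\le W_t$. Adding (11) gives $\mathbb E\sum_tW_t\varepsilon_th_t\le\sqrt{10(\mathsf C+I)M}$. Subtracting $\kappa M$ and maximizing over $M$ proves (12). □

**Lemma 4 (Finitely many comparators).** *Let the tags be predictable. For each $u$ in a finite set $\mathcal U$, let $L_t(u)\in[-1,1]$ be adapted, with $\mathbb E[L_t(u)\mid\mathcal F_{t-1}]\le0$. For all random $W\in\mathcal W$ and $U\in\mathcal U$,*
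$$\mathbb E\sum_tW_t\big(L_t(U)-L_t(U)^2\big)\le27(\mathsf C+\log|\mathcal U|).$$

*Proof.* Fix $t$ and $u$, and put $X=L-L^2/2$. Then $|X|\le\frac32|L|$ and $\mathbb E'X'\le-\frac12\mathbb E'L'^2$. Hence
$$L-L^2\le\mathbb E'\big[X-X'-\tfrac12(L^2+L'^2)\big]\le\mathbb E'\big[X-X'-\tfrac19(X-X')^2\big].$$
By Lemma 2, $X-X'=\varepsilon_tH_t(u)$, with the same signs for all $u$. Send $U$ as the first message, with the uniform reference law. This costs $\log|\mathcal U|$ and makes $H_t(U)$ decodable. Apply (12) with $\kappa=1/9$. □

**Lemma 5 (Shattering and coding).** *For $0<\delta\le1$, we have $\mathrm{fat}(\delta)\le4\mathsf C/\delta^2$. Every experiment has a code of cost at most $\mathrm{fat}(\delta)\log(11N/\delta)$ with a decodable process that is always within $\delta$ of $\sqrt{W_t}$.*

*Proof.* Walk down a shattered tree, turning right on a positive sign. Stake zero in rounds that are not on the branch. At a node, put $a=(\vartheta+\delta)^2$ and $b=\vartheta^2$, and stake $h=(a-b)/(a+b)$. Let $W$ realize the final branch. The payoff at the node is at least $a(h-h^2/2)$ after a right turn and at least $-b(h+h^2/2)$ after a left turn. The average of these is
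$$\frac{(a-b)^2}{4(a+b)}\ge\frac{\delta^2}4,$$
which proves the first claim.

The code is the usual sequential cover (Rakhlin et al., 2015). Let $\mathrm{fat}_t(\mathcal V)$ be the largest depth that $\mathcal V$ can $\delta$-shatter using rounds from $t$ on, with value $-1$ for the empty set. Maintain a set $\mathcal V\ni W$, initially $\mathcal W$. In round $t$, split it into at most $2/\delta$ cells $\mathcal V^j$ according to $j=\lfloor\sqrt{w(z_t)}/\delta\rfloor$. Call $j$ *full* if $\mathrm{fat}_{t+1}(\mathcal V^j)=\mathrm{fat}_t(\mathcal V)$.

Two full indices differ by at most one, since otherwise their trees could be joined into a deeper one. So a single number is within $\delta$ of $\sqrt{w(z_t)}$ on all full cells. If the cell of $W$ is full, send a blank. Otherwise send its index and replace $\mathcal V$ by that cell. The second case lowers the depth, so it occurs at most $\mathrm{fat}(\delta)$ times.

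Give each index reference probability $\delta/(4N)$, and give the rest to the blank. The blanks cost at most $1$ in total, and the indices cost at most $\mathrm{fat}(\delta)\log(4N/\delta)$. This suffices if $\mathrm{fat}(\delta)\ge1$. If $\mathrm{fat}(\delta)=0$, give the blank reference probability one. □

**Lemma 6 (From bets to regret).** *Let an experiment with stakes $h_t$ have expected payoff $\Pi>0$ in (1), and put $\eta=2\mathsf C/\Pi\ge2$. For any predictable $a_t$, define*
$$R_0=\tfrac12\sum_t\big[(a_t-\varepsilon_t)^2-1\big],\qquad R_1=\tfrac12\sum_tW_t\big[(a_t-\varepsilon_t)^2-(h_t-\varepsilon_t)^2\big].$$
*Then $\eta^{-1}\mathbb ER_1+(1-\eta^{-1})\mathbb ER_0\ge\Pi^2/(4\mathsf C)$.*

*Proof.* We have $\mathbb ER_0=\frac12\mathbb E\sum_ta_t^2$ and $\mathbb ER_1=\Pi-\mathbb E\sum_tW_t(\varepsilon_ta_t-a_t^2/2)$. Using the stakes $\eta a_t$ in (1), and $W_t\le1$, bounds the last expectation by $\mathsf C/\eta+(\eta-1)\mathbb ER_0$. Rearrange and divide by $\eta$. □

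The coefficient $\eta$ does not depend on $a$, so the conclusion can be averaged over the seed of a randomized learner.

## B Proofs for Section 5.1

*Proof of Theorem 1.* In Lemma 1, let $x_t$ minimize the conditional expectation of the surrogate (2). Put $b_t=\nabla\ell_{o_t}(x_t)$. First-order optimality gives
$$\langle\mathbb E[b_t\mid\mathcal F_{t-1}],x_t-u\rangle\le0\qquad\text{for all }u\in\mathcal X.\tag{13}$$

**Upper bound (3).** For $o_t=(g,y)$ we have $b_t=(1+\beta\langle g,x_t-y\rangle)g$, and the scalar factor lies in $[\frac12,\frac32]$. Therefore
$$r=\langle b_t,x_t-u\rangle-\tfrac\beta2\langle g,x_t-u\rangle^2\le\tfrac9{2\beta}\big(L_t(u)-L_t(u)^2\big),\qquad L_t(u)=\tfrac{2\beta}9\langle b_t,x_t-u\rangle.$$
By (13) and the gradient bound, $L_t(u)$ satisfies the hypotheses of Lemma 4.

Consider the norm whose unit ball is $\mathcal X-\mathcal X$, on the span of that set. By the volume bound, $\mathcal X$ has a $(d/N)$-net of at most $(1+2N/d)^d$ points in this norm. Rounding $U$ to the net changes each $r$ by at most $3d/(4\beta N)$. Lemma 4 now gives (3).

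**Upper bound (4).** Rescale and translate so that $\sigma=D=1$ and $0\in\mathcal X$. Then $\mu_t\le4$ and $\|b_t\|\le\sqrt{\mu_t}+\mu_t\le3\sqrt{\mu_t}$. Lemma 2 gives $b_t-b_t'=\varepsilon_te_t$, where $e_t$ is predictable and $\|e_t\|\le6\sqrt{\mu_t}\le12$. Since $r=\langle b_t,x_t-u\rangle-\frac{\mu_t}2\|x_t-u\|^2$, inequality (13) bounds the expectation in Lemma 1 by
$$\mathbb E\sum_tW_t\Big[\varepsilon_t\langle e_t,x_t-U\rangle-\tfrac1{72}\|e_t\|^2\|x_t-U\|^2\Big].\tag{14}$$

We remove the dimension by averaging over projections, as in the Marcinkiewicz–Zygmund extension argument. Let $\gamma$ be independent and uniform on $\{\pm1\}^d$, and put $h_t=\langle\gamma,e_t\rangle\langle\gamma,x_t-U\rangle$. Since $\mathbb E_\gamma\langle\gamma,a\rangle^4\le3\|a\|^4$,
$$\mathbb E_\gamma h_t=\langle e_t,x_t-U\rangle,\qquad\mathbb E_\gamma h_t^2\le3\|e_t\|^2\|x_t-U\|^2.$$
So (14) is at most $\mathbb E_\gamma\mathbb E\sum_tW_t(\varepsilon_th_t-h_t^2/216)$.

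Fix $\gamma$. Send $J=\lfloor N\langle\gamma,U\rangle\rfloor$ as the first message, with reference probabilities proportional to $e^{-|j|/N}$ on the integers. The cost satisfies $I_\gamma\le\log(3N)+1+\mathbb E|\langle\gamma,U\rangle|$, so $\mathbb E_\gamma I_\gamma\le\log(3N)+2$.

The process $\hat h_t=\langle\gamma,e_t\rangle(\langle\gamma,x_t\rangle-J/N)$ is decodable, and it is within $\tau_t=|\langle\gamma,e_t\rangle|/N$ of $h_t$. Thus
$$\varepsilon_th_t-h_t^2/216\le\varepsilon_t\hat h_t-\hat h_t^2/432+\tau_t+\tau_t^2.$$
Since $\mathbb E_\gamma\sum_t(\tau_t+\tau_t^2)\lesssim1$, inequality (12) gives (4).

**Lower bounds.** Consider the losses $\frac12(hx^{(i)}-y)^2$ on $[-1,1]^d$, where $x^{(i)}$ is a coordinate, $h\in[0,1]$ and $y\in\{\pm1\}$. They satisfy Assumption 1 with $\beta=1/8$. For $d=1$ they satisfy Assumption 2 with $\mu_t=h^2$ and $\sigma=4$. Other values of $\beta$ and $\sigma$ follow by scaling the losses.

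Suppose $\mathsf C>0$. Take an experiment with stakes in $[0,1]$ and payoff arbitrarily close to $\mathsf C$. Present its tags and the losses $\frac12(h_tx^{(1)}-\varepsilon_t)^2$, and put $a_t=h_tx_t^{(1)}$. Then $R_0$ in Lemma 6 is the regret for the weighting $\mathbf 1$ against $u^{(1)}=0$. Likewise $R_1$ is the regret for $W$ against $u^{(1)}=1$. The losses and $W$ do not depend on the learner, so the minimax regret is at least $\mathsf C/4$.

For the other term, use the standard Bayesian instance (see Anonymous, 2026, Lemma 20). Take $h=1$, draw $u^{(i)}$ uniformly from $[-1,1]$, and draw independent labels with mean $u^{(i)}$. After $t-1$ labels the expected posterior variance is $2/(3(t+1))$, so the $t$-th label contributes expected regret at least $1/(3(t+1))$. Give each coordinate an independent copy with at least $\lfloor N/d\rfloor$ rounds. The ordinary regret is then $\gtrsim d\log(eN/d)$. The larger of the two lower bounds is at least half their sum. □

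*Proof of Corollary 1.* Let the decisions be probability vectors and let the outcomes be loss vectors $o$. The comparators are pairs $(i,\eta)$ with $\eta\in\{2^{-k}:0\le k\le\lceil\log_2N\rceil\}$. Put $L=\eta(\langle o,x\rangle-o_i)$ and $r=L-\eta^2\le L-L^2$.

In Lemma 1, play an expert of least conditional expected loss. With $\Lambda=\mathsf C+\log n+\log\log N$ and $T=\sum_tw(z_t)$, Lemma 4 gives $R^w(i)\lesssim\Lambda/\eta+\eta T$ for every $\eta$ in the grid. If $T\ge\Lambda$, choose $\eta$ within a factor two of $\sqrt{\Lambda/T}$. Otherwise $R^w(i)\le T\le\sqrt{\Lambda T}$. □

## C Proofs for Section 5.2

*Proof of Theorem 2.* **Step 1: reduction.** In Lemma 1, predict $m_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. Let $F_t\in[0,1]$ be the prediction of the random comparator at $v_t$. The one-round regret is $2(y_t-m_t)(F_t-m_t)-(F_t-m_t)^2$. By Lemma 2, it suffices to bound
$$\mathbb E\sum_tW_t\big[\varepsilon_te_t(F_t-m_t)-(F_t-m_t)^2\big]\tag{15}$$
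in an experiment where $v_t$, $m_t$ and $e_t\in[-6,6]$ are predictable. For finite $\mathcal H$, send the comparator as the first message and apply (12) with $h_t=e_t(F_t-m_t)$ and $\kappa=1/36$. This proves the bound for finite classes.

For general $\mathcal H$ we use one property of the class. Take any extension, and any filtration for which $v_t$ and $a_t\in[0,1]$ are predictable and $\xi_t\in[-1,1]$ are martingale differences. Then
$$\mathbb E\sum_t\big[2\xi_t(F_t-a_t)-(F_t-a_t)^2\big]\le B.\tag{16}$$
Indeed, on the labels $a_t+\xi_t$, every learner has expected loss at least $\mathbb E\sum_t\xi_t^2$. Its expected ordinary regret is therefore at least the left side of (16).

**Step 2: codes for the weights.** Put $K=\lceil\log_2N\rceil$ and $A=B+48\,\mathsf C\log N$. For $0\le k\le K$, let
$$\delta_k=\min\big\{1,\sqrt{A/(2^kB)}\big\}\ge(2N)^{-1/2}.$$
We construct a decodable $\hat W^k$ whose error $\tilde W^k_t=W_t-\hat W_t^k$ satisfies $|\tilde W_t^k|\le\delta_k$. If $\delta_k=1$, take $\hat W^k=0$ at no cost. This includes $k=0$. Otherwise apply Lemma 5 at scale $\delta_k/2$, clip the estimate to $[0,1]$, and square it. The cost is at most
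$$16\,\mathsf C\,\delta_k^{-2}\log(22N/\delta_k)\le48\,\mathsf C\,\delta_k^{-2}\log N\le2^kB.$$

**Step 3: codes for the comparator.** Let $\psi_k(r)$ be $2^kr$ clipped to $[-1,1]$, and put
$$\rho_k(r)=r\psi_k(r)=\min\{2^kr^2,|r|\}.$$
We define random signs $\zeta_t^k$ recursively. Let $\mathcal G^k_{t-1}$ be generated by $\mathcal F_{t-1}$, the weight messages of levels at most $k$ up to round $t$, and the signs $\zeta^j_s$ with $j\le k$ and $s<t$. The intermediate value theorem provides a $\mathcal G^k_{t-1}$-measurable $\hat F_t^k\in[0,1]$ with
$$\mathbb E\big[\psi_k(F_t-\hat F^k_t)\mid\mathcal G^k_{t-1}\big]=0.$$
Put $\tilde F^k=F-\hat F^k$. Draw $\zeta_t^k$ with mean $\psi_k(\tilde F_t^k)$, using fresh randomness. For $t<N$, send it in message $t+1$ with the uniform reference law. Then $\mathcal G^k$ is the decoder's filtration for all codes of levels at most $k$, and $\zeta^k$ is a martingale difference sequence for it.

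At level zero, $\psi_0(\tilde F^0_t)=\tilde F_t^0$. Applying (16) with $a=\hat F^0$ and $\xi=\zeta^0$ gives $\mathbb E\sum_t(\tilde F_t^0)^2\le B$. Now let $\xi_t\in[-1,1]$ be any martingale differences for $\mathcal G^k$, and let $j\le k$. The difference $\tilde F^j-\tilde F^0$ is predictable for $\mathcal G^k$. A second use of (16), again with $a=\hat F^0$, therefore gives
$$\mathbb E\sum_t\xi_t\tilde F_t^j=\mathbb E\sum_t\xi_t\tilde F_t^0\le B.\tag{17}$$
Taking $j=k$ and $\xi=\zeta^k$ yields
$$\mathbb E\sum_t\rho_k(\tilde F_t^k)\le B.\tag{18}$$

A sign of mean $\psi$ has divergence at most $\psi^2$ from a uniform sign. Since $\psi_k^2\le2^k\rho_k$, the signs of level $k$ cost at most $2^kB$. All codes of levels at most $k$ together cost at most $2^{k+2}B$. Let $\theta^k$ be their drift. For $|\theta|\le1$ we have $|\theta r|\le2^{-j}\theta^2+\rho_j(r)$. With (10) and (18), this gives
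$$\mathbb E\sum_t|\theta_t^k|\,|\tilde F_t^j|\le17B\qquad\text{for }k\ge1\text{ and }j\in\{k-1,k\}.\tag{19}$$

**Step 4: the coarse part.** Put $h_t=e_t(\hat F^0_t-m_t)$. We have $(F_t-m_t)^2\ge h_t^2/72-(\tilde F^0_t)^2$. Applying (12) to the level-zero code shows that (15) is at most
$$216(\mathsf C+B)+B+\mathbb E\sum_t\varepsilon_te_tW_t\tilde F_t^0.\tag{20}$$

**Step 5: the product.** We refine both factors together, in the manner of a paraproduct. With $\Delta^k=\hat F^k-\hat F^{k-1}$, the following identity holds in every round:
$$W\tilde F^0=\tilde W^K\tilde F^K+\sum_{k=1}^K\Big[(\hat W^k-\hat W^{k-1})\tilde F^{k-1}+\tilde W^k\Delta^k\Big].$$
Multiply by $\varepsilon_te_t$, sum over $t$, and take expectations. Since $|r|\le\rho_K(r)+2^{-K}$, the first term contributes at most $6(B+1)$.

In the $k$-th bracket, split $\varepsilon_t$ into $\theta_t^k$ and $\varepsilon_t-\theta_t^k$. The bracket has absolute value at most $3\delta_{k-1}(|\tilde F_t^{k-1}|+|\tilde F_t^k|)$. By (19), the part with $\theta^k$ contributes $\lesssim\delta_{k-1}B$.

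The variables $(\varepsilon_t-\theta_t^k)e_t(\hat W_t^k-\hat W_t^{k-1})$ are martingale differences for $\mathcal G^k$, bounded by $24\delta_{k-1}$. By (17), their products with $\tilde F^{k-1}$ contribute at most $24\delta_{k-1}B$.

It remains to bound $\mathbb E\sum_t(\varepsilon_t-\theta_t^k)e_t\tilde W_t^k\Delta_t^k$. We have $\rho_k(a-b)\le4\rho_k(a)+4\rho_k(b)$ and $\rho_k\le2\rho_{k-1}$. So (18) gives $\mathbb E\sum_t\rho_k(\Delta_t^k)\le12B$. Divide the rounds into two classes, both predictable for $\mathcal G^k$.

- If $|\Delta_t^k|>2^{-k}$, then $|\Delta_t^k|=\rho_k(\Delta_t^k)$. These rounds contribute at most $144\delta_kB$.
- On the other rounds, the expected sum of $(\Delta_t^k)^2$ is at most $12\cdot2^{-k}B$. Since $\hat W^k$ is decodable, replacing $\tilde W^k$ by $W$ does not change the expectation. By (11), these rounds contribute $\lesssim\sqrt{2^{-k}\mathsf CB}$.

Finally, $\sum_k\delta_k\le\log_2(A/B)+5$. The last term of (20) is therefore $\lesssim\sqrt{\mathsf CB}+B\log(eA/B)$, which proves the first inequality in (5). The second follows from $\log(e+\mathsf C\log N/B)\le\log\log N+1+\mathsf C/B$.

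**The converse.** Let $\phi_1-\phi_0$ take every value in $[0,1]$. Given an experiment with stakes in $[0,1]$, choose $v_t$ with $\phi_1(v_t)-\phi_0(v_t)=h_t$, and use the label $\phi_0(v_t)+\varepsilon_t$. Lemma 6 with $a_t=x_t-\phi_0(v_t)$ gives $V_{\mathcal H}(\mathcal W)\ge\mathsf C/2$.

Also $V_{\mathcal H}(\mathcal W)\ge V_{\mathcal H}(\{\mathbf 1\})\ge1/4$. For the last inequality, use one round with $\phi_0=0$, $\phi_1=1$ and a uniform label in $\{0,1\}$. In all other rounds, use a feature where the two functions agree and let the label be their common value. Hence $V_{\mathcal H}(\mathcal W)\ge B/5$. □

## D Proofs for Section 5.3

*Proof of Theorem 3.* Write $\mathsf L=\mathsf L(\mathcal W)$.

**A code for each resolution.** Fix an experiment and its stakes. Put $M=\mathbb E\sum_tW_th_t^2$ and $\kappa=1/160$. For each integer $r\ge0$ we build a code with a decodable process $A^r_t\in\{0,1\}$ such that $A_t^r\ge W_t$.

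The code maintains a set $\mathcal V_t\ni W$, with $\mathcal V_1=\mathcal W$. Put
$$\mathcal V_t^b=\{w\in\mathcal V_t:w(z_t)=b\},\qquad k_t=\mathsf L_t(\mathcal V_t),\qquad n_t=k_t-\mathsf L_{t+1}(\mathcal V_t^1)\in\{0,1,\dots,\infty\}.$$

- If $n_t\ge1$, send $W_t$. The reference probability of a one is $4^{-n_t}$.
- If $n_t=0$, toss a fresh coin with success probability $\pi_t=\min\{1,\kappa2^rh_t^2\}$ and send the result. The reference law uses the same probability, so this is free. On success also send $W_t$. The reference probability of a zero is $2^{-r-1}$.

If $W_t$ is sent, set $A_t^r=W_t$ and $\mathcal V_{t+1}=\mathcal V_t^{W_t}$. Otherwise set $A_t^r=1$ and $\mathcal V_{t+1}=\mathcal V_t$.

The level $k_t$ starts at $\mathsf L$, never increases, and stays nonnegative. Sending a one lowers it by $n_t$. Sending a zero when $n_t=0$ lowers it by at least one. Otherwise the query of order one at $z_t$ would have value $k_t+1$ in (6).

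**The error of the code.** At most $\mathsf L$ zeros are sent in rounds with $n_t=0$. Hence $\mathbb E\sum_t\pi_t\mathbb 1\{n_t=0,W_t=0\}\le\mathsf L$. The event $A_t^r\ne W_t$ requires $n_t=0$, $W_t=0$ and $\pi_t<1$. It follows that
$$\mathbb E\sum_t(A_t^r-W_t)h_t^2\le\frac{\mathsf L}{\kappa2^r}.\tag{21}$$

**The cost of the code.** For integers $k\ge n\ge1$, fewer than $2^{n+1}$ rounds have $k_t=k$, $n_t=n$ and $W_t=0$. To see this, suppose that $t_1<\dots<t_{m+1}$ are such rounds, with $m=2^{n+1}-1$. Apply to $\mathcal V_{t_1}$ the query formed by the first $m$ of them. All these zeros were sent, so cell $i$ contains $\mathcal V_{t_i}^1$ and cell $0$ contains $\mathcal V_{t_{m+1}}$. The value (6) is then at least $(n+1)+(k-n)>k$, a contradiction.

The messages now fall into four types.

- A zero with finite $n_t=n\ge1$ costs at most $\frac434^{-n}$, and a zero with $n_t=\infty$ is free. By the count above, these cost at most $\frac43\mathsf L\sum_{n\ge1}2^{n+1}4^{-n}=\frac83\mathsf L$.
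- Ones with $n_t\ge1$ cost at most $\mathsf L\log4$ in total.
- Zeros with $n_t=0$ cost at most $\mathsf L(r+1)\log2$ in total.
- Ones with $n_t=0$ cost at most $2^{-r}$ each, and the expected number sent is at most $\kappa2^rM$.

With $\bar M=M+\mathsf L/\kappa$, the cost of code $r$ therefore satisfies
$$I_r\le(r+5)\mathsf L+\kappa M\le(r+5)\kappa\bar M.\tag{22}$$

**Chaining.** The experiment is finite. For all large $r$, we thus have $\pi_t=1$ whenever $h_t\ne0$, and so $A_t^rh_t=W_th_t$. By (10), (21) and (22),
$$\mathbb E\sum_t\varepsilon_th_tA_t^0\le\sqrt{2I_0\bar M}\le\bar M/4.$$
For $r\ge1$, run codes $r-1$ and $r$ together. Since $(A_t^r-A_t^{r-1})^2\le(A_t^r-W_t)+(A_t^{r-1}-W_t)$, the same inequalities give
$$\mathbb E\sum_t\varepsilon_th_t(A_t^r-A_t^{r-1})\le\sqrt{12(r+5)2^{-r}\,\mathsf L\bar M}.$$
Summing over $r$ shows that, for an absolute constant $c$, the payoff in (1) is at most
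$$\bar M/4+c\sqrt{\mathsf L\bar M}-M/2=80\mathsf L+c\sqrt{\mathsf L\bar M}-\bar M/4\le(80+c^2)\mathsf L.$$
This proves $\mathsf C\lesssim\mathsf L$.

**Lower bound on the capacity.** Assume $\mathsf L\ge1$, and allow more than $N$ rounds for the moment. Take a query that attains $\mathsf L$ in (6), say of order $j$, and try its tags in order. To *try* a tag, repeat it with stake one until a negative sign appears or $j$ positive signs have appeared. The second case is a success.

At the first success, pass to the cell of that tag. If all tries fail, pass to cell $0$. Continue with an optimal query for the corresponding term of (6), until that term is zero. Let $W$ be a member of the final cell, and stake zero from then on.

The weighting $W$ vanishes at every failed tag and equals one at every successful tag. So a query of order $j$ pays $j/2$ if it has a success, and zero otherwise. It has a success with conditional probability $1-(1-2^{-j})^{2^j-1}\ge1/2$. The orders of the visited queries sum to at least $\mathsf L$, so the expected payoff is at least $\mathsf L/4$.

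At most $N$ tries occur, because the rounds attached to them in (6) increase strictly. Each try takes at most two rounds in conditional expectation. Cut the play into segments of $N$ rounds. The expected number of segments that start before the play ends is at most three. Hence some segment, conditioned on some history, has expected payoff at least $\mathsf L/12$. All tag sets are equal, so this conditioned segment is an experiment. Therefore $\mathsf C\ge\mathsf L/12$.

**Constant curvature.** The upper bound in (7) follows from (4). For the lower bound, rescale to $\mathcal X=[-1,1]$, $\mu=1$ and $G=2$.

In the experiment just constructed, the stakes equal one up to a stopping time and zero afterwards. Until that time, present the losses $\frac12(x-\varepsilon_t)^2$ and set $a_t=x_t$. Afterwards set $a_t=0$. Then $R_0$ and $R_1$ in Lemma 6 are the regrets for $(\mathbf 1,0)$ and $(W,1)$ up to the stopping time.

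A worst-case bound at round $N$ also bounds the regret on every shorter sequence. Indeed, padding with the loss $\frac12(x-u)^2$ cannot lower the regret against $u$. Lemma 6 therefore gives $V_{G,\mu}(\mathcal W)\ge(\mathsf L/12)^2/(4\mathsf C)\gtrsim\mathsf L$. The Bayesian instance in Appendix B has constant curvature and supplies the term $\log N$. □

## E Proofs for Section 5.4

*Proof of Theorem 4.* The lower bound is part of Lemma 5.

Fix an experiment and its stakes, and put $M=\mathbb E\sum_tW_th_t^2$. Suppose that, for each $1\le k\le K$, a code of cost at most $I_k$ estimates $\sqrt{W_t}$ within $2^{-k}$. Subtract $2^{-k}$ from the estimate and take the positive part. This gives a decodable $a^k\ge0$ with
$$\sqrt{W_t}-2^{1-k}\le a_t^k\le\sqrt{W_t}.$$
The same holds for $a^0=0$, with $I_0=0$. Consequently
$$\big|(a^k_t)^2-(a_t^{k-1})^2\big|\le8\cdot2^{-k}\sqrt{W_t},\qquad\big|W_t-(a_t^K)^2\big|\le4\cdot2^{-K}\sqrt{W_t}.$$
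Apply (10) to each difference, and Cauchy–Schwarz to the remainder. This yields $\mathbb E\sum_tW_t\varepsilon_th_t\le\Sigma\sqrt M$, where
$$\Sigma=4\cdot2^{-K}\sqrt N+8\sum_{k=1}^K2^{-k}\sqrt{2(I_k+I_{k-1})}.$$
Subtracting $M/2$ and maximizing over $M$ gives $\mathsf C\le\Sigma^2/2$.

For a time protocol, send a nearest point of a cover as the first message. Then $I_k=\log\mathcal N(2^{-k})$, and (8) follows. For a general protocol, take $K=\lceil\log_2N\rceil$. Lemma 5 gives $4^{-k}I_k\lesssim\mathsf F\log N$, so $\mathsf C\lesssim1+\mathsf F\log^3N$. □

*Proof of Corollary 2.* **Upper bounds.** The square roots of the members of $\mathcal W_{\rm E}$ are the sequences $e^{-\nu(N-t)}$ with $\nu\ge0$. They are $1$-Lipschitz in $\log\nu$. Each of the ranges $\nu\le\delta/N$ and $\nu\ge1/\delta$ has diameter at most $\delta$. Hence $\mathcal N(\delta)\lesssim\delta^{-1}\log(N/\delta)$. For $\mathcal W_{\rm P}$, this bound is multiplied by $N$. Equation (8) with $K=\lceil\log_2N\rceil$ gives $\mathsf C(\mathcal W_{\rm E})\lesssim\log\log N$ and $\mathsf C(\mathcal W_{\rm P})\lesssim\log N$.

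A bounded $\alpha$-Hölder ball on $[0,1]$ has log covering number $O_\alpha(\delta^{-1/\alpha})$ in the maximum norm (Kolmogorov & Tikhomirov, 1959). The square root is Lipschitz on $[\frac12,1]$. Multiplying covers of the two factors gives
$$\log\mathcal N(\delta)=O_\alpha\big(\delta^{-1/\alpha}+\log(N/\delta)\big)\qquad\text{for }\mathcal W_\alpha.$$
Take $K=\lceil\alpha\log_2N\rceil$ in (8). The expression being squared has order at most $\sqrt{\log N}$, $\log N$ or $N^{1/2-\alpha}$ in the three cases. Equation (4) then gives the upper bounds in (9).

**Lower bounds on the two capacities.** We use $2^j$ disjoint blocks of $j$ rounds. Each block will have a weighting that is at least $e^{-2}$ on it, and at most $e^{-l}$ on the $l$-th block before it.

- For $\mathcal W_{\rm P}$, take consecutive blocks. Let $T$ be the end of the block and let $\lambda=e^{-1/j}$. This needs $j2^j\le N$.
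- For $\mathcal W_{\rm E}$, let block $i\in\{0,\dots,2^j-1\}$ consist of the rounds with $2^ij\le N-t<2^ij+j$. Let $\lambda=e^{-1/(2^ij)}$. This needs $j2^{2^j}\le N$.

In each block, stake one until a negative sign appears. Stop for good after the first block with $j$ positive signs. All other stakes are zero. Let $W$ be the weighting of the successful block, or of the last block if none succeeds.

A success occurs with probability at least $1/2$ and pays at least $j/(2e^2)$. Each failed block loses at most $3/2$ times its largest weight, so the failures lose at most $3$ in total. Hence $\mathsf C\ge j/(4e^2)-3$. The largest admissible $j$ has order $\log N$ for $\mathcal W_{\rm P}$ and $\log\log N$ for $\mathcal W_{\rm E}$.

**Lower bounds in (9).** Rescale to $\mathcal X=[-1,1]$, $\mu=1$ and $G=2$. For $\alpha>1/2$, use $\mathbf 1\in\mathcal W_\alpha$ and the Bayesian instance in Appendix B.

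For $\alpha\le1/2$, present the losses $\frac12(x-\varepsilon_t)^2$ with independent uniform signs. Let $\varphi\in[-\frac14,\frac14]^N$ be a function of the signs that satisfies the Hölder condition. Put $b=\mathbb E\sum_t\varepsilon_t\varphi_t$ and $u=b/N$. Both $\frac34+\varphi$ and $\frac34-\varphi$ belong to $\mathcal W_\alpha$. For every learner,
$$\mathbb E\big[R^{3/4+\varphi}(u)+R^{3/4-\varphi}(-u)\big]=2ub-\tfrac34Nu^2+\tfrac34\mathbb E\sum_tx_t^2\ge\frac{b^2}N.\tag{23}$$
For $\alpha<1/2$, take $\varphi_t=\frac14N^{-\alpha}\varepsilon_t$. Then $b=N^{1-\alpha}/4$, and (23) gives the order $N^{1-2\alpha}$.

For $\alpha=1/2$, let $\chi_{k,i}$ be the tent of height one on the $i$-th dyadic subinterval of $[0,1]$ of length $2^{-k}$. Put $Z_{k,i}=\sum_t\varepsilon_t\chi_{k,i}(t/N)$ and
$$\varphi_t=c_0\sum_{k\ge0:\,2^k\le N/4}2^{-k/2}\sum_{i=1}^{2^k}\operatorname{sign}(Z_{k,i})\,\chi_{k,i}(t/N).$$
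Each inner sum is bounded by one and is $2^{k+1}$-Lipschitz in $t/N$. Since $\sum_k2^{-k/2}\min\{2,2^{k+1}\delta\}\lesssim\sqrt\delta$, a small absolute constant $c_0$ makes $\varphi$ admissible.

Khintchine's inequality, $\mathbb E|\sum_t\varepsilon_ta_t|\ge\|a\|_2/\sqrt2$, gives $\mathbb E|Z_{k,i}|\gtrsim\sqrt{N2^{-k}}$. Each level thus contributes $\gtrsim\sqrt N$ to $b$. Hence $b\gtrsim\sqrt N\log N$, and (23) gives the order $\log^2N$. □
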